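# A Sharp Cubic Bound on the Calibration Gap of Soft-Dice

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-Dice is known to be calibrated to Dice when one structure is scored against a fixed soft label. This paper determines how much of that guarantee survives when the score is averaged over random labels or over several classes. Labels are assumed non-empty and predictions unconstrained.

For one structure and any label distribution with optimal expected Dice $1-\eta$, every minimizer of expected soft-Dice, thresholded at $1/2$, is within $\frac{16}{27}\eta^3$ of the optimum. A construction with $\eta\to0$ shows that $16/27$ cannot be lowered and that every other threshold requires a larger constant. No loss composed of an overlap term and a convex pixel-wise term avoids the cubic order.

With several classes, calibration fails even for fixed soft labels. The gap at a minimizer is nevertheless at most cubic in the largest class-wise loss, uniformly in the number of classes.

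## 1 Introduction

Medical segmentation models are usually evaluated by Dice and trained with its relaxation soft-Dice, alone or together with cross-entropy [6]. The output is made binary by a threshold or, for several classes, by an argmax. Since annotators disagree, the label of an image is random. It is then not obvious that minimizing the relaxation and rounding the result maximizes the metric.

Nordström, Hult, Maki and Löfman [10] proved that it does when the noisy label is replaced by its pixel-wise mean and only the foreground is scored. In that setting, a relatively compact minimizing sequence for soft-Dice attains optimal Dice in the limit, at any threshold in $(0,1)$.

Practice often departs from this setting in two ways. The loss and the metric are computed against individual annotations and then averaged, and they are averaged over classes that compete for the same pixels. Regarding the first departure, it is argued in [10] that the two conventions are close when the label volume varies little. No quantitative calibration guarantee is given for either departure.

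This paper shows that calibration survives both departures to second order in the optimal Dice error, and in general no further. No assumption on the variation of the volume or on the dependence between pixels is needed.

**Contributions:** For one structure with non-empty random labels and optimal expected Dice $1-\eta$, the worst-case Dice lost by thresholding a soft-Dice minimizer at $a$ is shown to be
$$\tfrac{64}{27}\max\{a,1-a\}^2\,\eta^3+O(\eta^4).$$
At $a=1/2$ the upper bound $\frac{16}{27}\eta^3$ holds for every $\eta$. A lower bound of $\frac{256}{675}\eta^3-O(\eta^4)$ is proved for a class of losses containing the soft Jaccard and Tversky losses and cross-entropy plus soft-Dice.

For exact minimizers with several classes, a bound cubic in the largest class-wise loss is proved. It is given in a sharp form when the label is fixed and all class-wise losses are below $1/3$.

## 2 Related work

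For fixed soft labels, the maximizers of Dice were characterized in [9]. The minimizers and the calibration of soft-Dice were treated in [10], following work on surrogates for linear-fractional metrics [1, 8]. These results carry over exactly to random labels of constant volume, a restriction listed as a limitation in [11].

Expected soft-Dice was studied by Bertels et al. [2], who exhibited volume bias using a certain and an uncertain region. The examples below use a layout of that kind. Lux et al. [7] derived stationarity conditions for cross-entropy plus soft-Dice with random masks, in order to recover probabilities. Dai and Li [3] proved that thresholded classification losses are inconsistent for expected Dice, and Wang and Dai [13] recently listed the consistency of soft-Dice as unknown. For general label distributions, the results below give the size of its inconsistency.

Expected Dice is the instance-wise F-measure of multi-label classification. Its linearity at fixed predicted volume, which is used below, underlies the exact algorithm of Dembczyński et al. [4]. Worst-case regret bounds between the F-measure and other criteria appear in [12, 14]. They compare the optimal hard predictions of different criteria, whereas the gap studied here arises from rounding a relaxation of the same criterion.

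## 3 Preliminaries

### 3.1 Notation

The notation follows [10]. The domain is $\Omega=[0,1]^n$ with Lebesgue measure $\lambda$, and $\|\cdot\|$ is the $L_1$-norm. The measurable functions from $\Omega$ to $\{0,1\}$ form $\mathcal S$, and those to $[0,1]$ form $\mathcal M$. Thresholding $c\in\mathcal M$ at $a$ gives $I_{[a,1]}\circ c\in\mathcal S$.

For $K\ge2$, let $\mathcal M_K$ consist of the $c\in\mathcal M^K$ with $\sum_kc_k=1$, and let $\mathcal S_K=\mathcal M_K\cap\mathcal S^K$. An *argmax* of $c\in\mathcal M_K$ is any $s\in\mathcal S_K$ that selects a largest coordinate of $c$ at each point.

### 3.2 Dice and soft-Dice

**Definition 1.** For $m,c\in\mathcal M$ with $\|m\|>0$, let
$$\mathrm D_m(c)=\frac{2\int cm}{\|c\|+\|m\|},\qquad \mathrm{SD}_m(c)=1-\mathrm D_m(c).$$

**Definition 2.** A *noisy label* is a random element $L$ of $\mathcal M$ with $\|L\|>0$ almost surely. A *$K$-class noisy label* is a random element of $\mathcal M_K$ whose coordinates are noisy labels. The respective risks are
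$$R(c)=\mathbb E[\mathrm{SD}_L(c)],\qquad R(c)=\frac1K\sum_{k=1}^K\mathbb E[\mathrm{SD}_{L_k}(c_k)].$$

A deterministic $L=m$ gives the convention of [10], while an $\mathcal S$-valued $L$ gives the expected score over annotations.

### 3.3 Problem description

Let $\eta$ be the infimum of $R$ over soft segmentations. By Lemma 1 in the Appendix, it is also the infimum over hard segmentations, so $1-\eta$ is the optimal expected Dice. The *gap* of a hard segmentation $s$ is $R(s)-\eta$. Calibration requires the gap to vanish along rounded minimizing sequences. The problem is to find how large it can be.

Other losses are compared through the following class.

**Definition 3.** An *overlap loss* has the form
$$\Lambda(c,L)=\Phi\Big(\int cL,\ \|c\|,\ \|L\|\Big)+\int\psi(c(\omega),L(\omega))\,\lambda(d\omega),\qquad L\in\mathcal S,$$
where $\Phi\ge0$ is measurable and $\psi(\cdot,0),\psi(\cdot,1):[0,1]\to[0,\infty]$ are convex.

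## 4 Main results

The first three results concern one structure and the last two concern several classes. Proofs are in the Appendix. For a threshold $a\in(0,1)$, write $\alpha=\max\{a,1-a\}$.

**Theorem 1.** *For any noisy label, any $a\in(0,1)$ and any $c\in\mathcal M$ with $R(c)=\eta+\varepsilon$,*
$$R(I_{[a,1]}\circ c)-\eta\le\frac{64}{27}\alpha^2\eta^3\big(1+27(2a-1)^2\eta^2\big)+C_a\sqrt\varepsilon,$$
*where $C_a$ depends only on $a$. In particular, $R(c_l)\to\eta$ implies*
$$\limsup_{l\to\infty}R(I_{[1/2,1]}\circ c_l)-\eta\le\frac{16}{27}\eta^3 .$$

Theorem 1 takes the place of the calibration theorem of [10] when the label volume is random. The sequence need not be relatively compact.

**Theorem 2.** *For any $a\in(0,1)$ and all small $t>0$, there are an $\mathcal S$-valued noisy label with $\eta=t+O(t^2)$ and a minimizer $c$ of $R$ such that*
$$R(I_{[a,1]}\circ c)-\eta=\frac{64}{27}\alpha^2\eta^3+O(\eta^4).$$

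Thus neither the exponent nor the leading constant of Theorem 1 can be improved, at any threshold.

**Theorem 3.** *For all small $t>0$, there is a noisy label taking three values in $\mathcal S$, with $\eta=t+O(t^2)$, that has the following property. For every overlap loss $\Lambda$, there is a minimizing sequence $\{c_l\}$ of $\mathbb E[\Lambda(\cdot,L)]$ such that*
$$R(I_{[a,1]}\circ c_l)-\eta\ge\frac{256}{675}\eta^3-O(\eta^4)$$
*for all $l$ and all $a$. The implied constant is absolute.*

Here the threshold may even be chosen with knowledge of the label distribution.

For a minimizer $c$ of a $K$-class risk, put $\eta_k=\mathbb E[\mathrm{SD}_{L_k}(c_k)]$ and $\rho=\max_k\eta_k$. Then $\eta$ is the mean of the $\eta_k$.

**Theorem 4.** *Let the $K$-class label be deterministic, and let $c$ be a minimizer of $R$ with $\rho<1/3$. Then every argmax $s$ of $c$ satisfies*
$$R(s)-\eta\le\frac{\eta\rho^2}{1-\rho^2}.$$
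*For every $\eta\in(0,1/3)$, equality holds in an example with $K=2$ and $\rho=\eta$.*

The example stays within the soft-label convention of [10]. Scoring the background together with the foreground is enough to destroy calibration.

**Theorem 5.** *There is an absolute constant $C$ such that, for any $K\ge2$, any $K$-class noisy label, any minimizer $c$ of $R$ and any argmax $s$ of $c$,*
$$R(s)-\eta\le C\rho^3 .$$

Theorem 5 covers random labels and competing classes at once. Its exponent is optimal by Theorem 4.

## 5 Implications

Rounding costs little whenever a good segmentation exists. For one structure with optimal expected Dice $0.9$, a minimizer thresholded at $1/2$ loses less than $0.0006$. For optimal expected Dice $0.8$ it loses less than $0.005$. Under the present assumptions, a larger shortfall on such an image must come from estimation, optimization or the model class.

All thresholds are equivalent for the calibration result in [10]. With random volumes, Theorems 1 and 2 single out $1/2$ as the unique threshold with the best worst-case leading constant. The constant grows by a factor approaching four as $a$ approaches $0$ or $1$.

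Changing the loss helps little in the worst case. By Theorem 3, no overlap loss with any threshold improves on $16/27$ by more than a factor $25/16$.

The upper bounds also apply on voxel grids. If the labels are constant on voxels, averaging $c$ over each voxel leaves $R$ unchanged, so minimizers on the grid are minimizers on $\Omega$. For rational $t$, the example in Theorem 3 and one of its optimal hard segmentations fit on a finite grid.

## 6 Conclusion

The calibration of soft-Dice extends to random labels and to several classes only up to a cubic error. For one structure, the sharp leading constant has been found at every threshold. For several classes with a fixed label and class-wise losses below $1/3$, a bound attained with equality has been given.

**Limitations:** (1) Theorem 2 establishes sharpness as $\eta\to0$. The exact worst case at fixed $\eta$ and the best constants in Theorems 3 and 5 are not determined. (2) The soft-Dice minimizers in the examples coexist with hard minimizers, and no claim is made about which one an optimizer reaches. (3) The prediction is unconstrained, labels are non-empty, and the loss has no smoothing constant.

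## Appendix: Proofs

Dice is unchanged when $\lambda$ is multiplied by a constant, so volumes may be normalized freely. The following identity is used throughout:
$$(\|c\|+\|L\|)\,\mathrm{SD}_L(c)=\int c(1-L)+\int(1-c)L. \tag{1}$$
Its right side is at least $\int\min\{c,1-c\}$, and also at least $\big|\|c\|-\|L\|\big|$.

**Lemma 1.** *The risk is affine on each set of soft segmentations with prescribed volumes. Every soft segmentation has the same risk as some hard segmentation.*

*Proof.* If $\|c\|=v$, then $\mathbb E[\mathrm D_L(c)]=\int cf_v$ with the integrable function $f_v=\mathbb E[2L/(v+\|L\|)]$. Applied class by class, this gives the first claim.

By [5], given $c\in\mathcal M_K$ and finitely many integrable functions $f$, there is $s\in\mathcal S_K$ with $\int s_kf=\int c_kf$ for all $k$ and all these $f$. Apply this to the constant $1$ and the functions $f_v$ of the classes. For one structure, use $(c,1-c)$. ∎

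### A.1 Proof of Theorem 1

The problem is first reduced to a monotone segment. The gap along the segment is then expressed as an expectation, whose integrand is bounded for each label separately.

**Part 1, reduction to a segment.** Let $s=I_{[a,1]}\circ c$ and $\mu=1-\alpha$, and note that $|s-c|\le\alpha$. Put $\varphi_+=s(1-c)$ and $\varphi_-=(1-s)c$, so that $c=s-\varphi_++\varphi_-$. If $c=s$, the gap is $\varepsilon\le\sqrt\varepsilon$. Otherwise define
$$c'=\begin{cases}s+(1-\|\varphi_+\|/\|\varphi_-\|)\,\varphi_-&\text{if }\|\varphi_-\|\ge\|\varphi_+\|,\\ s-(1-\|\varphi_-\|/\|\varphi_+\|)\,\varphi_+&\text{otherwise.}\end{cases}$$

Then $\|c'\|=\|c\|$, and $c'$ lies pointwise between $c$ and $s$. Hence $c''=c+\frac\mu\alpha(c-c')$ belongs to $\mathcal M$ and has the same volume. Since $c=\alpha c''+\mu c'$ and $R(c'')\ge\eta$, Lemma 1 gives
$$R(c')\le\eta+\varepsilon/\mu. \tag{2}$$

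If $c'=s$, this proves the theorem. Otherwise let $\tilde s=s+(c'-s)/\alpha\in\mathcal M$. The functions $s$ and $\tilde s$ are pointwise ordered. Call the smaller $c_0$ and the larger $c_1$, and put $c_z=c_0+z(c_1-c_0)$. Then $c'=c_x$ and $s=c_y$, where
$$(x,y)=(\alpha,0)\quad\text{or}\quad(x,y)=(1-\alpha,1).$$
In particular $|x-y|=\alpha$, and $x\ge1/2$ when $y=0$.

**Part 2, an identity for the gap.** Normalize so that $\|c_{1/2}\|=1$, and write $\|c_1-c_0\|=2w$, where $0<w\le1$. For a realization of $L$, let
$$N=1+\|L\|,\qquad N_z=N+(2z-1)w,\qquad \bar N_z=2+(2z-1)w,$$
$$P=\tfrac12\int(c_1-c_0)L,\qquad d_z=\mathrm D_L(c_z),\qquad d=d_{1/2},\qquad \ell=1-d,$$
$$J=2P-wd,\qquad X=2/N-1 .$$
Here $0\le P\le w$ and $\|L\|\ge2P$. From $d_zN_z=dN+2(2z-1)P$ one obtains
$$d_z=d+\frac{(2z-1)J}{N_z},\qquad d_z'=\frac{2JN}{N_z^2},\qquad d-d_0=\frac J{N_0}=\frac{2P-wd_0}{N}, \tag{3}$$
where $d_z'$ is the derivative in $z$. Consequently $d_x-d_z=(x-z)\,d_x'\,N_x/N_z$. Moreover,
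$$\frac{N_x}{N_z}-\frac{\bar N_x}{\bar N_z}=\frac{2(x-z)wXN}{N_z\bar N_z}.$$
With $r(z)=R(c_z)$, taking expectations yields
$$r(z)-r(x)=(x-z)^2\,\mathbb E[T_z]-(x-z)\frac{\bar N_x}{\bar N_z}r'(x),\qquad T_z=\frac{4wJXN^2}{N_x^2N_z\bar N_z}. \tag{4}$$

To bound $r'(x)$, note that $d_z'=(4P-2wd_z)/N_z$, $d_z''=-4wd_z'/N_z$ and $N_z\ge2zw$. Thus $|d_z'|\le2/z$ and $|d_z''|\le4/z^2$, which also justifies differentiating under the expectation.

If $\varepsilon=0$, then $x$ is an interior minimum of $r$ and $r'(x)=0$. Otherwise apply Taylor's formula at $x\in[\mu,1-\mu]$ with steps $\pm\tau$, where $\tau=\mu\sqrt\varepsilon/2$. Together with $r\ge\eta$ and (2), it gives $\tau|r'(x)|\le\varepsilon/\mu+8\tau^2/\mu^2$. In either case $|r'(x)|\le4\sqrt\varepsilon/\mu^2$.

Since $\bar N_x/\bar N_z\le3$, equation (4) gives
$$r(z)\le\tilde\eta+(x-z)^2\,\mathbb E[T_z],\qquad \tilde\eta=\eta+13\sqrt\varepsilon/\mu^2. \tag{5}$$

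**Part 3, a bound for each label.** Let
$$h=\frac w{2+w},\qquad Y=\ell-\frac{wd}2=\Big(1+\frac w2\Big)(\ell-h).$$
The claim is that $Y\ge0$ and
$$T_y\le\frac{32w^2Y}{(2+w)^3}=16h^2(\ell-h),\qquad T_{1/2}\le\frac{54w^2Y}{(2+w)^3}=27h^2(\ell-h). \tag{6}$$

Since $(c_1-c_0)/2\le\min\{c_{1/2},1-c_{1/2}\}$, the two integrals in (1) for $c_{1/2}$ are at least $w-P$ and $P$, respectively. Their sum is $\ell N$ and their difference is $XN$. Therefore
$$\ell-X\ge2P/N,\qquad \ell+X\ge2(w-P)/N. \tag{7}$$
Adding these and using $d\le2/N$ gives $\ell\ge w/N\ge wd/2$, so $Y\ge0$. This proves (6) when $JX\le0$. Two cases remain.

*Case 1: $J<0$ and $X<0$.* Here $N>2$ and $P\le w/2$, so (7) gives $|X|\le\ell-w/N\le Y$. Since $\|c_0\|=1-w$,
$$d_0\le\frac{2(1-w)}{2-w}\le1-\frac w2\le\frac{N_0}N.$$
By (3), $|J|/N_0\le wd_0/N$. It follows that
$$\frac{|J|N^2}{N_0^2}\le w,\qquad \frac{|J|}{N_0}\le\frac{w(2-w)}4 .$$
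For $z\in\{1/2,1\}$, the first inequality and $N_x\ge N_0$ give $T_z\le w^2Y$. For $y=0$, the second inequality and $N_x\ge N$ give $T_0\le w^2Y$. As $(2+w)^3\le27$, (6) follows.

*Case 2: $J>0$ and $X>0$.* Here $N<2$ and $P>wd/2$, so (7) gives $X\le\ell-P\le Y$. By (3) and $N_x\ge N_0\ge1-w+2P$,
$$\frac{JN^2}{N_x^2}\le\frac{2PN}{N_0}\le\frac{2wN}{1+w}.$$
Using also $N/N_1\le2/(2+w)$,
$$T_{1/2}\le\frac{4w^2Y}{1+w},\qquad T_1\le\frac{16w^2Y}{(1+w)(2+w)^2}.$$
The first bound suffices because $2(2+w)^3\le27(1+w)$ on $[0,1]$, by convexity and a check of the endpoints. The second suffices because $2+w\le2(1+w)$.

It remains to treat $y=0$ in Case 2. Put $\delta=d-d_0>0$. Since $N_x\ge N$, one has $T_0\le4w\delta X/(2-w)$, so it is enough to show
$$\frac{\delta X}Y\le\frac{8w(2-w)}{(2+w)^3}. \tag{8}$$

By (3) and $N<2$, one has $2P/N\ge\delta+w(d-\delta)/2$. Then (7) gives $X\le Y-\delta(1-w/2)$. Also $0<Y=1-d(1+w/2)\le1-\delta(1+w/2)$. Hence
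$$0<\frac XY\le\frac{1-2\delta}{1-\delta(1+w/2)}.$$
In particular, $\zeta=\delta/(1-\delta)$ is less than $1$. Since $\delta\le2P/N\le2P/(1+2P)$, also $\zeta\le2w$. Substituting,
$$\frac{\delta X}Y\le\frac{\zeta(1-\zeta)}{(1+\zeta)(1-\zeta w/2)}\le\zeta(1-\zeta).$$
For $w\le1/4$,
$$\zeta(1-\zeta)\le2w(1-2w)\le2w\Big(1-\frac w2\Big)^4\le\frac{2w(1-w/2)}{(1+w/2)^3},$$
which is (8). For $w\ge1/4$, use $\zeta(1-\zeta)\le1/4$. The concave function $32w(2-w)-(2+w)^3$ is positive at $w=1/4$ and at $w=1$, so (8) holds again. This proves (6).

**Part 4, averaging.** Put $H=\mathbb E[\ell-h]=r(1/2)-h\ge0$ and $\theta=27(x-1/2)^2h^2$. Since $h\le1/3$, one has $\theta\le3/4$.

At $z=1/2$, (5) and (6) give $(1-\theta)H\le\tilde\eta-h$. Therefore $h\le\tilde\eta$ and $H\le(1+4\theta)(\tilde\eta-h)$. At $z=y$ they give
$$R(s)\le\tilde\eta+16\alpha^2h^2(\tilde\eta-h)(1+4\theta)\le\tilde\eta+\frac{64}{27}\alpha^2\tilde\eta^3\big(1+27(2a-1)^2\tilde\eta^2\big),$$
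because $h^2(\tilde\eta-h)\le4\tilde\eta^3/27$. The right side is a polynomial in $\tilde\eta\in[0,1+13/\mu^2]$. Replacing $\tilde\eta$ by $\eta$ thus changes it by at most $C_a\sqrt\varepsilon$. ∎

### A.2 Proof of Theorem 2

**Part 1, construction.** Let $b=8t/3$ and $q=t/3$. Take disjoint slabs $A,B\subset\Omega$, normalized to have volumes $1$ and $b$. Let $U\subset B$ be a uniformly random cyclic shift, within $B$, of a slab of volume $pb$. The value $p\in[0,1/2]$ is chosen below. Each point of $B$ lies in $U$ with probability $p$.

Let $L=I_{A\cup U}$ with probability $1-q$, and $L=I_B$ with probability $q$. If $c$ has mass $u\in[0,1]$ on $A$ and $v\in[0,b]$ on $B$, its expected Dice is at most
$$F(u,v)=(1-q)\frac{2(u+pv)}{1+pb+u+v}+q\,\frac{2v}{b+u+v},$$
with equality when $c$ vanishes elsewhere.

**Part 2, a global minimizer.** Uniformly, $F=2u/(1+u)+O(t)$. For $u\ge1/4$, also $\partial_uF=2/(1+u)^2+O(t)>0$. Hence the maximum of $F$ has $u=1$ when $t$ is small. The function $f=F(1,\cdot)$ satisfies
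$$f'(v)=\frac{2q(1+b)}{(1+b+v)^2}-\frac{2(1-q)(1-2p-p^2b)}{(2+pb+v)^2}. \tag{9}$$

Set $(x,y)=(a-t,0)$ if $a\ge1/2$, and $(x,y)=(a,1)$ otherwise. At $v=xb$, expression (9) is negative for $p=0$ and positive for $p=1/2$. Choose $p$ so that it vanishes. Then $p=1/2+O(t)$, and both fractions in (9) equal $2q+O(t^2)$ throughout $[0,b]$. Differentiating them gives
$$f''(v)=-4q+2q+O(t^2)<0 .$$
Thus $c=I_A+xI_B$ is a global minimizer of $R$.

**Part 3, the gap.** The optimal risk is
$$\eta=1-f(xb)=q+\tfrac12(p+x-2px)b+O(t^2)=q+\tfrac b4+O(t^2)=t+O(t^2).$$
Thresholding $c$ at $a$ gives $I_A+yI_B$, and $|x-y|=\alpha+O(t)$. By Taylor's formula, the gap is
$$f(xb)-f(yb)=q(x-y)^2b^2+O(t^4)=\tfrac{64}{27}\alpha^2t^3+O(t^4).\qquad∎$$

### A.3 Proof of Theorem 3

**Part 1, construction.** Take $A$ and $B$ as above, now with $b=32t/15$ and $q=7t/15$. Let $L$ equal $I_A$, $I_{A\cup B}$ and $I_B$ with probabilities $p_1$, $p_2$ and $q$, where $p_1+p_2=1-q$. The function $F$ becomes
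$$F(u,v)=\frac{2p_1u}{1+u+v}+\frac{2p_2(u+v)}{1+b+u+v}+\frac{2qv}{b+u+v}.$$
As before, its maximum has $u=1$. With $f=F(1,\cdot)$,
$$\frac{(2+v)^2}2f'(v)=-p_1+p_2(1+b)\Big(\frac{2+v}{2+b+v}\Big)^2+q(1+b)\Big(\frac{2+v}{1+b+v}\Big)^2 .$$

The right side is $p_2-p_1+O(t)$. Choose $p_1,p_2=1/2+O(t)$ so that it vanishes at $v=b/2$. Its derivative on $[0,b]$ is then $b/4-4q+O(t^2)=-4t/3+O(t^2)$. Hence
$$f'(v)=-\tfrac{2t}3\,(v-b/2)\,(1+O(t)).$$
The maximum is at $v=b/2$, and $\eta=q+b/4+O(t^2)=t+O(t^2)$. Both $f(0)$ and $f(b)$ fall short of the maximum by
$$\frac t3\cdot\frac{b^2}4+O(t^4)=\frac{256}{675}t^3+O(t^4).$$
Since $F(0,v)=O(t)$, every hard segmentation that is constant on $A$ and on $B$ has a gap of at least $\frac{256}{675}t^3-O(t^4)$.

**Part 2, overlap losses.** Replace any $c$ by its averages over $A$, $B$ and $\Omega\setminus(A\cup B)$. Each label is constant on these three sets. The first term of $\Lambda$ is therefore unchanged, and the second does not increase by Jensen's inequality.

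Averaging a minimizing sequence thus gives a minimizing sequence that is constant on $A$ and on $B$. Part 1 applies to every thresholding of it. ∎

### A.4 Proof of Theorem 4

The first part is stated for random labels, since it is used again for Theorem 5.

**Part 1, optimality conditions.** Let $c$ be a minimizer with $\rho<1$, so that $t_k=\|c_k\|>0$ for every $k$. Put $N_k=t_k+\|L_k\|$, $D_k=\mathrm D_{L_k}(c_k)$, and
$$g_k=\mathbb E\Big[\frac{2L_k-D_k}{N_k}\Big],\qquad \tilde g_k=\mathbb E\Big[\frac{2L_k-D_k}{N_k^2}\Big].$$
Whenever $c+\delta\in\mathcal M_K$,
$$\mathrm D_{L_k}(c_k+\delta_k)-D_k=\frac{\Gamma_k}{1+\beta_k},\qquad \Gamma_k=\frac{\int\delta_k(2L_k-D_k)}{N_k},\qquad \beta_k=\frac{\int\delta_k}{N_k}. \tag{10}$$

Call class $k$ *active* at $\omega$ if $c_k(\omega)>0$. Fix $j\ne k$, $\kappa>0$ and a measurable set $E\subset\{c_j\ge\kappa,\ c_k\ge\kappa\}$. Moving $\tau I_E$ from class $j$ to class $k$ is feasible for small $\tau$ of either sign. By (10), it changes the sum of the expected Dice scores by
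$$\tau\int_E(g_k-g_j)-\tau^2\lambda(E)\int_E(\tilde g_j+\tilde g_k)+O(\tau^3).$$
As $E$ and $\kappa$ are arbitrary, optimality implies
$$g_j=g_k,\qquad \tilde g_j+\tilde g_k\ge0 \tag{11}$$
almost everywhere on the set where $j$ and $k$ are both active. Write $\gamma(\omega)$ for the common value of the active $g_k$.

From now on, $\delta=s-c$ for an argmax $s$. It vanishes on inactive classes, and at points with only one active class. Since $\sum_k\delta_k=0$,
$$\mathbb E[\Gamma_k]=\int\gamma\delta_k,\qquad \sum_k\mathbb E[\Gamma_k]=0. \tag{12}$$

**Part 2, the bound.** Let $L=m$ be deterministic, so that $\tilde g_k=g_k/N_k$. At a point with $\nu\ge2$ active classes, (11) gives $\gamma\ge0$. Furthermore,
$$\gamma\sum_{k\text{ active}}N_k=\sum_{k\text{ active}}(2m_k-1+\eta_k)\le2-\nu(1-\rho).$$
Since $\rho<1/3$, this forces $\nu=2$. For the active pair $j,k$, it gives $0\le\gamma\le2\rho/(N_j+N_k)$.

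With at most two active classes, $|\delta_k|=\min\{c_k,1-c_k\}$ almost everywhere. By (1), $\|\delta_k\|\le\eta_kN_k$. Hence $|\beta_k|\le\rho$, and the numbers $b_k=\beta_k/(1+\beta_k)$ differ pairwise by at most $2\rho/(1-\rho^2)$. By (10) and (12),
$$K(R(s)-\eta)=\sum_kb_k\Gamma_k=\int\gamma\sum_kb_k\delta_k .$$
At a point where $k$ is selected and $j$ is the other active class, the integrand is
$$\gamma c_j(b_k-b_j)\le\frac{\rho^2}{1-\rho^2}\cdot\frac{4c_j}{N_j+N_k}\le\frac{\rho^2}{1-\rho^2}\Big(\frac{|\delta_j|}{N_j}+\frac{|\delta_k|}{N_k}\Big).$$
Integrating and using $\|\delta_k\|/N_k\le\eta_k$ proves the bound.

**Part 3, equality.** Partition $\Omega$ into $A_1,B,A_2$ with volumes $1/2-\eta$, $2\eta$ and $1/2-\eta$. Let $m_1$ equal $1$, $1/2$ and $0$ on these sets, and let $m_2=1-m_1$.

For either class and any $c$, the set $B$ contributes exactly $\eta$ to the right side of (1). If $\|c_1\|=1/2+z$, then
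$$R(c)\ge\frac\eta2\Big(\frac1{1+z}+\frac1{1-z}\Big)=\frac\eta{1-z^2},$$
with equality when $c=m$ outside $B$. Thus $c=m$ is a minimizer with $\eta_1=\eta_2=\eta$. The argmax that assigns $B$ to class 1 has $z=\eta$, and hence gap $\eta^3/(1-\eta^2)$. ∎

The effect does not depend on tie-breaking. On $B$, let $c_1=1/2+\tau$ on a fraction $1/(1+2\tau)$ and $c_1=0$ on the remainder. This is again a minimizer, its argmax is unique, and its gap tends to the same value as $\tau\downarrow0$.

### A.5 Proof of Theorem 5

All implied constants in this proof are absolute. Since the gap is at most $1$, it may be assumed that $\rho$ is smaller than a suitable absolute constant. The notation of A.4 is kept, with $\ell_k=1-D_k$ and $m_k=\mathbb E[L_k]$.

**Part 1, active classes.** By (1), $|2t_k/N_k-1|\le\ell_k$. As $\mathbb E[\ell_k]\le\rho$,
$$2t_kg_k=2m_k-1+O(\rho),\qquad 4t_k^2\tilde g_k=2t_kg_k+O(\rho). \tag{13}$$
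Suppose $j$ and $k$ are both active and $t_j\le t_k$. From $m_j+m_k\le1$, (11) and (13),
$$2(t_j+t_k)\gamma\le O(\rho),\qquad \gamma\Big(\frac1{2t_j}+\frac1{2t_k}\Big)\ge-O(\rho/t_j^2).$$
Therefore
$$|\gamma|=O\big(\rho/\min\{t_j,t_k\}\big), \tag{14}$$
and (13) gives $m_j=1/2+O(\rho)>1/3$.

This applies to every active class except one of largest volume, so at most three classes are active. The selected class then has $c_k\ge1/3$, and every other class has $c_k\le1/2$. Hence $|\delta_k|\le2\min\{c_k,1-c_k\}$ for all $k$.

By (1), $\|\delta_k\|/N_k\le2\ell_k$. Taking expectations and using $\mathbb E[1/N_k]\ge(1-\rho)/(2t_k)$ gives
$$\|\delta_k\|=O(\rho t_k). \tag{15}$$

**Part 2, cancellation.** By (15) and $N_k\ge t_k$, both $\Gamma_k$ and $\beta_k$ are $O(\rho)$ for every label. Put $\bar\beta_k=\int\delta_k/(2t_k)=O(\rho)$. Then $\beta_k=\bar\beta_k+O(\rho\ell_k)$, and so
$$\mathbb E\Big[\frac{\Gamma_k}{1+\beta_k}\Big]=(1-\bar\beta_k)\,\mathbb E[\Gamma_k]+O(\rho^3).$$
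Summing over $k$ and using (10) and (12),
$$K(R(s)-\eta)\le O(\rho)\int|\gamma|\sum_k|\delta_k|+O(K\rho^3).$$
At a point where class $k$ is selected, (14) gives
$$|\gamma|\sum_i|\delta_i|=2\sum_{j\ne k}|\gamma|c_j\le O(\rho)\sum_{j\ne k}c_j\Big(\frac1{t_j}+\frac1{t_k}\Big)=O(\rho)\sum_i\frac{|\delta_i|}{t_i}.$$
By (15), the integral is $O(K\rho^2)$. Dividing by $K$ gives $R(s)-\eta=O(\rho^3)$. ∎
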